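\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Lx}{\Lambda_{\rm ex}}

\begin{document}
\title{\Large\bf Loss rates of Markovian ring networks with blocking:\\ anomalous exponents and gridlock in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an open ring of $d\ge2$ exponential servers with Poisson arrivals, finite buffers and blocking after service, in which a deadlock is removed at once by a simultaneous move of the blocked customers. The buffer sizes are of order $1/r$, and every station is within $O(r)$ of critical load. For a single finite queue, the loss rate in this regime is known to be of order $r$. We determine the loss rate of the ring up to constant factors, under four admission rules. It is of order $r$, $r\log(1/r)$, $r^{2-\alpha}$, $1/\log(1/r)$ or $1$ according as an exponent $\alpha$ of a reflecting Brownian motion satisfies $\alpha<1$, $\alpha=1$, $1<\alpha<2$, $\alpha=2$ or $\alpha>2$. The sign of $\alpha-1$ is decided by an explicit product over the stations. Every power of $r$ between $0$ and $1$ occurs in rings with two stations. The last case is a gridlock, in which large buffers fail to remove the loss, and it occurs for suitable parameters for every $d\ge3$. If $\alpha>1$ and all stations have exogenous arrivals, then the best throughput obtained by thinning the arrivals by a common factor falls short of the nominal capacity by the order $r\log(1/r)$.
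\end{abstract}

\noindent{\bf Keywords:} finite buffer, blocking, simultaneous events, basic adjoint relationship, stationary distribution, heavy traffic, loss rate, reflecting Brownian motion

\section{Introduction}

We study how many customers are lost in a heavily loaded queueing network whose buffers are large but finite. Let the buffer sizes be of order $1/r$ and the traffic intensities be $1+O(r)$. For the $GI/G/1$ queue with a finite waiting room, Miyazawa \cite[Theorem 4.1]{Miya} shows that the Palm probability of a loss is asymptotically a constant multiple of $r$ (see also \cite{Whit}). His tool is a stationary equation, called a basic adjoint relationship (BAR), which he develops from \cite{BDM} so as to allow simultaneous events. The order $r$ is also what a semimartingale Brownian model predicts for a network. Reflecting Brownian limits are obtained for some finite buffer networks in \cite{Bard,DaiDai}, the latter under feedforward routing.

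Finite buffers and simultaneous events meet in a network with blocking and feedback. There, the servers on a cycle may block each other, and a customary remedy is to move all the blocked customers at one instant (see \cite{Perr}). The basic network of this kind is a ring with entrances and exits, such as a rework loop, a conveyor or a ring road. We ask two questions about it. (Q1) Is the loss rate still of order $r$, and if not, what is its order? (Q2) How much throughput can be secured by reducing the load?

We answer (Q1) in Theorem~\ref{thr:loss} for rings with Poisson arrivals, exponential services and any number of stations, which need not be identical. The order is $r$ if and only if an explicit constant $\kappa$ is less than $1$. For $\kappa=1$, a logarithmic factor appears. For $\kappa>1$, the loss rate has the same order as the intensity of the simultaneous moves, and is governed by an exponent $\alpha>1$. If $\alpha>2$, the loss rate does not vanish, and the number of vacant places stays tight while the buffers grow. We answer (Q2) in Theorem~\ref{thr:meter} for $\kappa>1$, when all stations have arrivals and these are thinned by a common factor. The least shortfall from the nominal capacity is then of order $r\log(1/r)$.

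Two examples show that these regimes occur. For two stations, we compute $\alpha$ and obtain every power of $r$ between $0$ and $1$. For a symmetric ring with three or more stations and mostly recirculating traffic, we show that letting just one customer wait at each entrance, instead of rejecting it, changes the loss rate from order $r$ to order $1$.

Gridlock of a congested ring road is known in deterministic fluid models \cite{Daga}. Here the fluid drift vanishes, and the outcome depends on the fluctuations. The closest probabilistic work is two-dimensional. The exponent $\alpha$ of a wedge is due to Varadhan and Williams \cite{VW}. Its role for recurrence, passage times and stationary tails of zero drift random walks in a quadrant is studied in \cite{FMM,AIM,AI}, and for walks with boundary layers in \cite{MP,CMW}. We need any dimension, a finite box, a drift of order $r$, and bounds that are sharp up to constants, without which the cases $\alpha=1,2$ cannot be settled. We borrow three ideas: the Krein--Rutman theorem for a reflecting process in a cone \cite{KW}, the removal of boundary states by a Poisson equation \cite{MP}, and the use of a Brownian harmonic function together with a strong approximation \cite{DW}.

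There are four sections. Section~\ref{sec:model} introduces the ring, its BAR and the constants $\kappa$ and $\alpha$. The two theorems are stated and proved in Section~\ref{sec:main}, and are applied to the examples in Section~\ref{sec:appl}.

\section{Modeling assumptions and BAR}
\label{sec:model}

We begin with an example which suggests why the order $r$ may fail, and then set up the general model.

\subsection{A motivating example}

Take $d$ identical stations with unit service rates, exogenous arrival rates $1-p$, and probability $p$ of moving on to the next station. Each station is critically loaded. Let $p$ be close to $1$, and suppose that $h$ places are vacant in the whole ring. The vacancies travel around much faster than their number changes. So each server is blocked for a fraction of about $(d-1)/h$ of the time, and the departures are slowed by this fraction.

If each entrance can hold one customer, this customer is almost always admitted before the next one comes, and the admissions are hardly slowed. Thus, $h$ resembles a birth and death process with stationary weights of order $h^{-(d-1)}$, which are summable for $d\ge3$. This argument is only heuristic and will not be used. Its conclusion is proved in Corollary~\ref{cor:sym}.

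\subsection{Framework for a ring network}

Let $d\ge2$, and read the station indexes $j=1,\ldots,d$ modulo $d$. The network indexed by $r\in(0,1]$ operates as follows.
\begin{itemize}
\item[(M1)] Station $j$ has Poisson exogenous arrivals with rate $\lambda_j^{(r)}$, one exponential server with rate $\mu_j^{(r)}$, and room for $\ell_j=\ell_j^{(r)}$ customers, including the one at the server. After service at $j$, a customer requests station $j+1$ with probability $p_j\in(0,1]$, and leaves otherwise. All these primitives are independent, and $p_j<1$ for some $j$.
\item[(M2)] If the requested station is full, the customer stays at its server, which is then blocked. If a service completion makes all $d$ servers blocked, the $d$ blocked customers move to their next stations at that instant. We call this an \emph{exchange}.
\item[(M3)] Each station uses one of four admission rules. Under \emph{rejection}, an exogenous customer who finds the station full is lost. Under the three \emph{holding} rules, it waits at the entrance, but is lost if another exogenous customer is already waiting there. Except at an exchange, a vacated place is immediately taken by a waiting customer, if any, and this may vacate a place upstream. If a blocked and an exogenous customer are both waiting, the place goes to the earlier one (\emph{FIFO}), to the blocked one (\emph{ring first}), or to the exogenous one (\emph{entrance first}).
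\end{itemize}
The $p_j$ and the rules do not depend on $r$. For heavy traffic, we use the following conditions with a constant $C_0\ge1$.
\begin{itemize}
\item[(H1)] There are $\lambda_j\ge0$ and $\mu_j>0$ such that $\mu_j=\lambda_j+p_{j-1}\mu_{j-1}$ and $|\lambda_j^{(r)}-\lambda_j|+|\mu_j^{(r)}-\mu_j|\le C_0r$ for all $j$. If $\lambda_j=0$, then $\lambda_j^{(r)}=0$.
\item[(H2)] $\ell_j\ge 1/(C_0r)$ for all $j$.
\item[(H3)] $\ell_j\le C_0/r$ for all $j$.
\end{itemize}
All lemmas assume (M1)--(M3), (H1), (H2) and that $r$ is small. They do not use (H3). The letters $c,C$ denote positive constants which may change from line to line. They depend only on the $p_j,\lambda_j,\mu_j$, the rules, $C_0$, and the objects fixed in the statement at hand. We write $f\asymp g$ for $cg\le f\le Cg$. The maximum norm is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, the unit vectors are $\e_j$, and $\mathbf 1=\sum_j\e_j$.

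Let $L_j$ be the number of customers at station $j$, and let $H_j$ be the ordered list of the at most two customers waiting to enter it. Then $X=(L,H)$ is a finite Markov chain, whose generator is denoted by $\G$. We say that entrance $j$ is closed if an exogenous arrival there would be lost. Let $I_j^c$ and $I_j^b$ be the indicators that entrance $j$ is closed and that server $j$ is blocked. Define the vacancy $V$ and its corrected version $W$ by
\[
V_j=\ell_j-L_j,\qquad W_j=V_j-\#H_j+I_j^b .
\]
Thus, $V_j-2\le W_j\le V_j+1$, and a transition changes each $V_j$ by at most one.

A transition may move many customers. As in \cite{Miya}, we split it into elementary changes. The moves of waiting customers, including an exchange, leave $W$ unchanged. Hence, $W$ is changed only by the event which triggers the transition. These events are generated by the following clocks $a$, of which we keep those with $\nu_a>0$.
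\[
\begin{array}{l|ccc}
 & \text{arrival at }j & \text{transfer from }j & \text{exit from }j\\ \hline
\text{limiting rate }\nu_a & \lambda_j & p_j\mu_j & (1-p_j)\mu_j\\
\text{jump }\xi_a\text{ of }W & -\e_j & \e_j-\e_{j+1} & \e_j
\end{array}
\]
An arrival clock is \emph{off} when its entrance is closed. The clocks of a server are off when it is blocked or idle.

We use $\P,\E$ for the stationary chain, and $\P_x,\E_x$ for the chain started at $x$. Since the arrivals are Poisson, the loss rate is
\[
\Lambda=\sum_j\lambda_j^{(r)}\,\E[I_j^c].
\]
Let $\Lx$ be the intensity of the exchanges, and let $\pi_n=\P(n\le|V|<2n)$ for real $n\ge1$.

\begin{lemma}
\label{lem:core}
The stationary distribution is unique. For each fixed $A\ge1$,
\[
\P(|V|<2A)\asymp\pi_A\asymp\Lx .
\]
\end{lemma}

\begin{proof}
If the network is not empty, some server is working. Otherwise every nonempty station would be blocked and would have a full successor, so all servers would be blocked, which (M2) excludes.

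Fix $i$ with $p_i<1$, and use only exits from $i$ and transfers from the other stations. Let $u_j$ be the number of services that a customer at $j$ then needs. Each such transition increases $\br{u,W}$ by one. Hence, the empty state is accessible from every state, which gives the uniqueness. Moreover, a bounded number of these transitions lead from $\{|V|<A\}$ to $\{A\le|V|<2A\}$.

Next, let $u_j'=1$ if $\lambda_j>0$, and $u_j'=u_{j-1}'+1$ otherwise. Start in $\{|V|<2A\}$. As long as some $V_j>0$, use an arrival at $j$ if $\lambda_j>0$, and a transfer from $j-1$ otherwise. Each transition decreases $\br{u',W}$ by one, so $V=0$ after a bounded number of them. No station becomes empty meanwhile because $r$ is small. At most $d$ further transfers cause an exchange.

The rates used are bounded below, and the total rate out of a state is bounded above. Only boundedly many states are involved. So the balance equations give $\P(|V|<A)\le C\pi_A$ and $\P(|V|<2A)\le C\Lx$. Finally, $\Lx\le C\,\P(V=0)$.
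\end{proof}

\subsection{BAR and blocking coefficients}

The BAR of the ring is $\E[\G f]=0$ for every function $f$ of the state. By (H1), $\sum_a\nu_a\xi_a=0$. Define
\[
\Gamma=\sum_a\nu_a\xi_a\xi_a^{\sf T},\qquad \Lc=\frac12\sum_{i,j}\Gamma_{ij}\partial_i\partial_j .
\]
The matrix $\Gamma$ is positive definite because the $\xi_a$ span $\R^d$. For a test function $f(W)$, Taylor's formula gives
\begin{equation}
\label{eq:taylor}
\G f=\Lc f-\sum_{a\text{ off}}\nu_a\br{\xi_a,\nabla f}+O\big(rf_1+(r+I_f)f_2+f_3\big).
\end{equation}
Here $f_1,f_2,f_3$ bound $\nabla f$, $\nabla^2f$ and the Lipschitz constant of $\nabla^2f$ within unit distance of $W$, and $I_f$ indicates that a clock which moves a variable of $f$ is off. The sum in \eqref{eq:taylor} contributes the \emph{boundary terms}
\begin{equation}
\label{eq:push}
\begin{array}{ll}
\lambda_j\partial_jf & \text{if entrance $j$ is closed},\\[2pt]
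\mu_j(p_j\partial_{j+1}f-\partial_jf) & \text{if server $j$ is blocked or idle}.
\end{array}
\end{equation}

We next average these terms over the waiting list. Put $s=s_j=p_{j-1}\mu_{j-1}/\mu_j$. Suppose that station $j$ is full, station $j+1$ is not full, and no station is empty. Then, up to $O(r)$, the transition rates of $H_j$ are $\mu_j$ times those of the following chain. A blocked customer joins the list at rate $s$, and under a holding rule an exogenous one joins at rate $1-s$, each only if its type is absent. The first customer according to the rule leaves at rate $1$.

Let $\omega$ be the stationary measure of this chain which gives mass $1$ to the empty list. Let $\omega_b,\omega_e,\omega_2$ be its masses on the lists with only the blocked customer, only the exogenous one, and both. Under rejection, $\omega_b=s$ and $\omega_e=\omega_2=0$. Under a holding rule, the balance equations give
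\[
\omega_b+\omega_e=1,\qquad \omega_2=(1-s)\omega_b+s\omega_e,
\]
where $\omega_b$ is $s$ for FIFO, $s/(2-s)$ for ring first, and $2s/(1+s)$ for entrance first. We call $k_j=\omega_b+\omega_2$ the \emph{blocking coefficient} of station $j$. Namely,
\begin{equation}
\label{eq:k}
\begin{array}{c|cccc}
 & \text{rejection} & \text{FIFO} & \text{ring first} & \text{entrance first}\\ \hline
\rule{0pt}{20pt}k_j & s & s(3-2s) & \dfrac{s(4-3s)}{2-s} & \dfrac{s(5-3s)}{1+s}
\end{array}
\end{equation}

The inflow withheld from station $j$ is
\[
y_j=\lambda_jI_j^c+p_{j-1}\mu_{j-1}I_{j-1}^b .
\]
It vanishes if $V_j>0$, and is a function of $H_j$ if $V_j=0$. The formulas above show that its $\omega$-integral is $\mu_j$ under each rule. Thus, $I_{j-1}^b-k_jy_j/\mu_j$ has $\omega$-integral zero. Solving the Poisson equation of the finite chain, we get a function $h_j$, independent of $r$, such that
\begin{equation}
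\label{eq:poisson}
\G h_j(H_j)=I_{j-1}^b-k_jy_j/\mu_j+O\big(r+1(V_j=V_{j+1}=0)\big)
\end{equation}
whenever no station is empty. Here we have used that $H_j$ does not change in a transition from a state with $V_j>0$. Finally, define
\begin{equation}
\label{eq:kappa}
q_j=\frac{k_j\mu_{j-1}}{\mu_j},\qquad R_j=\e_j-q_j\e_{j-1},\qquad \kappa=\prod_jk_j=\prod_jq_j .
\end{equation}

\subsection{Framework for a reflecting Brownian motion}

Fix a station $m$. For a right continuous path $u$ with left limits and $u(0)\ge0$, consider $z=u+\sum_{j\ne m}R_jY_j$. For $j\neq m$, we require that $z_j\ge0$ and that $Y_j$ starts from $0$, is nondecreasing, and increases only when $z_j=0$. With $Y_m=0$, the unique solution is given by
\[
Y_j(t)=\sup_{t'\le t}\big(q_{j+1}Y_{j+1}(t')-u_j(t')\big)^+,\qquad j=m-1,m-2,\ldots,m-d+1 .
\]
So the map $\Sk_m:u\mapsto z$ is Lipschitz in the uniform norm, with a constant $C_S\ge1$ common to all $m$. It fixes every path which stays in $\R_+^d$.

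Let $B$ be a driftless Brownian motion with covariance $\Gamma$, and let $\mathcal O=\R_+^d\setminus\{0\}$. Near any point of $\mathcal O$, some coordinate $m$ is positive. Patching the maps $\Sk_m$, we get a pathwise unique process $Z=z+B+\sum_jR_jY_j$ in $\mathcal O$ up to time $\zeta=\lim_{\epsilon\downarrow0}T_\epsilon$, where $T_M$ is the first time that $|Z|=M$. It is strong Markov and has Brownian scaling.

We often use that $B$ stays within $c\rho$ of a given linear path of length $O(\rho)$ over $[0,\rho^2]$ with probability bounded below. Through $\Sk_m$, it follows that $Z$ can follow a line segment in $\mathcal O$. In particular, $Z$ leaves each compact subset of $\mathcal O$ almost surely.

A continuous function $\Psi$ on $\mathcal O$ is called \emph{subharmonic} if $\Psi(Z)$, stopped on leaving any compact subset of $\mathcal O$, is a submartingale. Superharmonic and harmonic functions are defined likewise. By It\^o's formula, a smooth $\Psi$ is subharmonic if $\Lc\Psi\ge0$ and $\br{R_j,\nabla\Psi}\ge0$ on each face $\{z_j=0\}$. We say that $\Psi$ has \emph{degree} $\beta$ if it is positive and locally H\"older continuous, and $\Psi(tz)=t^\beta\Psi(z)$ for $t>0$.

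\begin{lemma}
\label{lem:alpha}
{\rm(a)} There are $\alpha\ge0$ and a harmonic function $\Phi$ of degree $\alpha$ such that
\begin{equation}
\label{eq:alpha}
\P_z(T_M<\zeta)\asymp(|z|/M)^\alpha,\qquad 0<|z|\le M .
\end{equation}
{\rm(b)} If a function of degree $\beta>0$ is superharmonic, then $\alpha\ge\beta$. If it is subharmonic, then $\alpha\le\beta$.

\noindent{\rm(c)} The numbers $\alpha-1$ and $\kappa-1$ have the same sign. If $\kappa<1$, there is a subharmonic function of some degree $\beta\in(0,1)$.
\end{lemma}

\begin{proof}
(a) Let $\Sigma=\{z\in\mathcal O;|z|=1\}$. For $f\in C(\Sigma)$ and $|z|\le2$, put
\[
u(z)=\E_z[f(Z(T_2)/2);T_2<\zeta],
\]
and let $\mathcal Kf$ be the restriction of $u$ to $\Sigma$.

We first prove a H\"older estimate. Fix $z_0\in\mathcal O$ with $1/2\le|z_0|\le3/2$, let $\rho\le1/32$, and let $Q_\rho=\{z\in\mathcal O;|z-z_0|\le\rho\}$. From any point of $Q_\rho$, with probability at least $c$, the process comes within $\rho$ of $z_1=z_0+4\rho\mathbf 1$ before leaving $Q_{8\rho}$. Within $3\rho$ of $z_1$, we have $\Lc u=0$, so the classical Harnack inequality applies there. Hence, $\inf_{Q_\rho}v\ge c\,v(z_1)$ both for $v=u-\inf_{Q_{8\rho}}u$ and for $v=\sup_{Q_{8\rho}}u-u$. Adding these inequalities, the oscillation of $u$ on $Q_\rho$ is at most $1-c$ times that on $Q_{8\rho}$. Thus, $u$ has a H\"older norm at most $C\sup|f|$ near $\Sigma$, and $\mathcal K$ is a compact operator on $C(\Sigma)$.

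The process can enter the open cube $(0,2)^d$ and then leave it through any relatively open part of $2\Sigma$. So $\mathcal K$ maps nonzero nonnegative functions to strictly positive ones. By the Krein--Rutman theorem \cite[Theorem 19.3]{Deim}, a compact operator with this property has a simple positive eigenvalue with a strictly positive eigenfunction $\phi$. Since $\mathcal K$ has norm at most $1$, we can write the eigenvalue as $2^{-\alpha}$ with $\alpha\ge0$. Define
\[
\Phi(z)=2^{i\alpha}\,\E_z[\phi(Z(T_{2^i})/2^i);T_{2^i}<\zeta],\qquad i\in\mathbb Z,\ 2^i\ge|z| .
\]
By scaling and the strong Markov property, this does not depend on $i$. It is harmonic, positive and locally H\"older continuous, and
\begin{equation}
\label{eq:mean}
\Phi(2z)=2^\alpha\Phi(z),\qquad \Phi(z)=\E_z[\Phi(Z(T_M));T_M<\zeta],\quad M\ge|z| .
\end{equation}
For $t>0$, the function $\Phi(t\,\cdot)$ also satisfies \eqref{eq:mean}. Its restriction to $\Sigma$ is therefore an eigenfunction for $2^{-\alpha}$, and equals $\chi(t)\phi$ for some $\chi(t)>0$. By \eqref{eq:mean}, $\Phi(t\,\cdot)=\chi(t)\Phi$ everywhere. Since $\chi$ is continuous and multiplicative, $\chi(t)=t^\alpha$. Now \eqref{eq:mean} gives \eqref{eq:alpha}.

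(b) Apply optional stopping at $T_M\wedge T_\epsilon$, let $\epsilon\downarrow0$, and compare the result with \eqref{eq:alpha} as $M\to\infty$.

(c) By \eqref{eq:kappa}, there is a positive vector $v$ such that $v_j=\kappa^{-1/d}q_jv_{j-1}$. Each $\br{v,R_j}$ has the sign of $1-\kappa$. If $\kappa=1$, then $\br{v,z}$ is harmonic, so $\alpha=1$. For the other cases, note that
\begin{equation}
\label{eq:power}
\Lc\|z\|\ge\frac c{\|z\|},\qquad
\Lc U^\beta=\beta U^{\beta-2}\Big(U\Lc U+\frac{\beta-1}2\br{\nabla U,\Gamma\nabla U}\Big),
\end{equation}
where the inequality holds for any positive definite covariance in dimension at least $2$. Take $\epsilon>0$ small and then $\delta>0$ small. By \eqref{eq:power}, $(\br{v,z}+\epsilon\|z\|)^{1-\delta}$ is subharmonic if $\kappa<1$, and $(\br{v,z}-\epsilon\|z\|)^{1+\delta}$ is superharmonic if $\kappa>1$. It remains to apply (b).
\end{proof}

\section{Main results}
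\label{sec:main}

Let $\kappa$ be given by \eqref{eq:k} and \eqref{eq:kappa}, and $\alpha$ by \eqref{eq:alpha}. Recall that $\kappa>1$ is equivalent to $\alpha>1$. The following theorem answers (Q1).

\begin{theorem}
\label{thr:loss}
Assume {\rm(M1)--(M3)} and {\rm(H1)--(H3)}. As $r\downarrow0$,
\[
\Lambda\asymp
\begin{cases}
r, & \kappa<1,\\
r\log(1/r), & \kappa=1,\\
r^{2-\alpha}, & 1<\alpha<2,\\
1/\log(1/r), & \alpha=2,\\
1, & \alpha>2 .
\end{cases}
\]
The intensity of the exchanges satisfies $\Lx=o(r)$ if $\kappa<1$, $\Lx\asymp r$ if $\kappa=1$, and $\Lx\asymp\Lambda$ if $\kappa>1$. If $\kappa\ge1$, there are $A,\varepsilon>0$ such that, uniformly for $A\le n\le\varepsilon/r$,
\begin{equation}
\label{eq:profile}
\P(n\le|V|<2n)\asymp n^{2-\alpha}\Lx,\qquad \P(|V|\ge\varepsilon/r)\asymp r^{\alpha-2}\Lx .
\end{equation}
\end{theorem}

\begin{remark}
For $\kappa\ge1$, no nonnegative combination of the $R_j$ is a positive vector. So the matrix $(R_1,\ldots,R_d)$ is not completely-$\mathcal S$, and it does not define a semimartingale reflecting Brownian motion on the whole orthant \cite{RW}. For $\alpha\ge2$, \eqref{eq:profile} shows that $rV\to0$ in probability. For $\alpha>2$, even the unscaled vacancy $V$ is tight, and we call this case \emph{gridlock}. Note that (H1) allows all traffic intensities to be less than $1$.
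\end{remark}

To answer (Q2), let the service rates be $\mu_j$ and the arrival rates be $(1-\theta)\lambda_j$ for $\theta\in[0,1)$, where $\lambda_j,\mu_j$ are as in (H1). Every station then has traffic intensity $1-\theta$. Denote the stationary rate of the exits by $\Theta(\theta)$, and the nominal capacity by $\bar\lambda=\sum_j\lambda_j=\sum_j(1-p_j)\mu_j$.

\begin{theorem}
\label{thr:meter}
For this ring, assume {\rm(M1)--(M3)}, {\rm(H2)}, {\rm(H3)}, $\kappa>1$, and $\lambda_j>0$ for all $j$. As $r\downarrow0$,
\[
\bar\lambda-\sup_{0\le\theta<1}\Theta(\theta)\asymp r\log(1/r),
\]
and this order is attained at $\theta=C_*r\log(1/r)$ for a constant $C_*$. If $\alpha>2$, there is also $c_*>0$ such that $\Theta(\theta)\le\bar\lambda-c_*$ for all small $r$ and all $0\le\theta\le c_*r\log(1/r)$.
\end{theorem}

\begin{remark}
Thus, for $\alpha>2$, the throughput drops by a fixed amount as the load rises through a window which lies below $1$ and has width $O(r\log(1/r))$. Both theorems give orders only. We do not identify leading constants, and we do not treat nonexponential times or routing other than a ring.
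\end{remark}

The main step of the proofs is to show that $n^{\alpha-2}\pi_n$ does not depend on $n$, up to constant factors. We obtain this from a stationary equation for the chain observed at stopping times, using functions of $\Phi$ as test functions.

\subsection{Local estimates}

Put $N=\varepsilon_0/r$ with $\varepsilon_0\le1/(8C_0)$, so that $\ell_j\ge8N$. The small constant $\varepsilon_0$ and a large constant $A_0$ will be fixed in Lemma~\ref{lem:skor}. The constants of the next lemma do not depend on this choice.

\begin{lemma}
\label{lem:local}
Let $A_0\le n\le|V(0)|\wedge N$, and let $\sigma$ be the first time that $|V(t)-V(0)|\ge n/2$. For $1\le t\le n^2$ and $h\ge1$,
\begin{align}
\label{eq:exit}
&\P_x(\sigma\le t)\le C\sqrt t/n,\\
\label{eq:layer}
&\E_x\int_0^{t\wedge\sigma}1\big(V_j\wedge L_j\le h\text{ for some }j\big)\,dt'\le Ch\sqrt t .
\end{align}
\end{lemma}

\begin{proof}
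Choose $m$ with $V_m(0)\ge n$. Before $\sigma$, only stations in $J_{\rm f}=\{j;V_j(0)<n/2\}$ can be full, and only those in $J_{\rm e}=\{j;L_j(0)<n/2\}$ can be empty. These sets are disjoint, and $m\notin J_{\rm f}$. Define nonnegative weights by
\begin{equation}
\label{eq:weights}
v_j=1+p_jv_{j+1},\qquad w_m=0,\qquad p_jw_{j+1}=4w_j+2\quad(j+1\ne m).
\end{equation}
The $v_j$ exist because $\prod_jp_j<1$. Let $\psi(u)=3\sqrt t\,(1-e^{-u/(3\sqrt t)})$, and take
\[
f=\sum_{j\in J_{\rm f}}w_j\psi(W_j)+\sum_{j\in J_{\rm e}}v_j\psi(\ell_j-W_j).
\]
Before $\sigma$, we have $-v_j\le\partial_jf\le2w_j$. Moreover, $\partial_jf\ge w_j/2$ if station $j$ is full, and $\partial_jf=-v_j$ if it is empty. By \eqref{eq:weights}, every boundary term in \eqref{eq:push} is at least $c$. Hence, $\G f\ge cI-C/\sqrt t$, where $I$ indicates that some clock is off, and we have used $r\le1/\sqrt t$. Since $|f|\le C\sqrt t$, Dynkin's formula gives
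\[
\E_x\int_0^{t\wedge\sigma}I\,dt'\le C\sqrt t .
\]
The process $W$ has bounded jumps and jump rates, and its drift is $O(I+r)$. So Doob's inequality gives $\E_x\sup_{t'\le t\wedge\sigma}|W(t')-W(0)|\le C\sqrt t$, which implies \eqref{eq:exit}.

For \eqref{eq:layer}, take a convex $g$ with $g''=1_{[-4,h+4]}$ and $|g'|\le h+8$. Then
\[
\G g(W_j)\ge c\,1(V_j\le h)-Ch(I+r).
\]
Dynkin's formula and the last two estimates bound the mean time with $V_j\le h$ by $Ch\sqrt t$. The function $g(\ell_j-W_j)$ does the same for $L_j$.
\end{proof}

\begin{lemma}
\label{lem:harnack}
For each $K\ge2$, there are $c\in(0,1)$ and $A$ such that the following holds for $A\le n\le N$. Let $Q$ be a cube of vacancy vectors with side $n/K$, on which all $V_j$ and $L_j$ are at least $n/K$. If $|V(0)|\ge n/K$, then
\begin{equation}
\label{eq:reach}
\P_x(V(t)\in Q)\ge c^{\,t/n^2},\qquad t\ge2n^2+n\,{\rm dist}(V(0),Q).
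\end{equation}
Consequently, $\P(V\in Q)\ge c\,\pi_n$ if $Q\subset\{|v|\le Kn\}$, and
\begin{equation}
\label{eq:harnack}
\P(n/K\le|V|\le Kn)\asymp\pi_n,\qquad \P(|V|\ge n)\le e^{C|\ell|/n}\pi_n .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:local} with $n/K$ in place of $n$. Take $t_0=c_0n^2\le(n/K)^2$ such that $\P_x(\sigma>t_0)\ge1/2$. Then take $h=c_1n$ such that the bound in \eqref{eq:layer} for $t_0$ is at most $t_0/4$. Before $t_0\wedge\sigma$, the mean time spent at distance more than $c_1n$ from all faces of the box $\prod_j[0,\ell_j]$ is then at least $t_0/4$. So such a state is visited before $t_0\wedge\sigma$ with probability at least $1/4$.

From this state, let a reference point move linearly to the center of $Q$, arriving at time $t$. Its speed is $O(1/n)$, and by convexity it stays at distance at least $(c_1\wedge K^{-1})n$ from the faces. Away from the faces, $V$ is a homogeneous random walk with drift $O(1/n)$ and covariance $\Gamma+O(r)$. Divide the remaining time into blocks with lengths in $[n^2,2n^2]$, and fix a small $c_2>0$. Suppose that the walk starts a block within $c_2n$ of the reference point. By Donsker's theorem and compactness, for large $n$ it stays within $2c_2n$ of that point and ends within $c_2n$ of it with probability at least $c$. This proves \eqref{eq:reach}.

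The other claims follow by integrating \eqref{eq:reach} under the stationary distribution. For \eqref{eq:harnack}, take $Q=[n,n+n/K]^d$.
\end{proof}

\subsection{Comparison with the reflecting Brownian motion}

We drive each clock $a$ by a unit rate Poisson random measure on $\R_+^2$, whose coordinates are a time and a mark. The chain uses those points which occur while the clock is on and whose marks are below its rate in the $r$-th network. Let $N_a(t)$ count all points up to time $t$ with marks below $\nu_a$. Then $S(t)=\sum_a\xi_aN_a(t)$ is a driftless random walk with covariance $\Gamma$. Put $Y_j(t)=\int_0^ty_j\,dt'$, and define $D$ by
\begin{equation}
\label{eq:skor}
V(t)=V(0)+S(t)+D(t)+\sum_jR_jY_j(t).
\end{equation}

\begin{lemma}
\label{lem:skor}
We can fix $\varepsilon_0$, $A_0$ and $\delta\in(0,1/2]$ so that, for $n=|V(0)|\in[A_0,N]$,
\[
\E_x\sup_{t\le\sigma\wedge n^2}|D(t)|\le Cn\Delta_n,\qquad\text{where }\ \Delta_n=n^{-\delta}+rn .
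\]
\end{lemma}

\begin{proof}
Relabel the stations so that $V_d(0)=n$. Before $\sigma$, station $d$ is not full and no station is empty. We first prove that
\begin{equation}
\label{eq:edge}
\E_x\int_0^{\sigma\wedge n^2}1(V_j=V_{j+1}=0)\,dt\le Cn^{1-\delta}.
\end{equation}
Only $1\le j\le d-2$ needs a proof. Take $w$ from \eqref{eq:weights} with $m=d$. For $j<l\le d-1$ and a large $K$, put
\[
z^l=(W_i+K)_{j\le i\le l},\qquad U_l=\sum_{i=j}^lw_iz_i^l+\|z^l\|,\qquad F_l=U_l^{1-\delta}.
\]
Let $I_i$ indicate that some clock is off because station $i$ is full. Since $z^l$ has at least two entries, \eqref{eq:power} gives $\Lc F_l\ge c\|z^l\|^{-1-\delta}$ for small $\delta$.

We have $w_i\le\partial_iU_l\le w_i+1$ for $j\le i\le l$. So, by \eqref{eq:weights}, each boundary term caused by a full station $i\in[j,l]$ is at least $c\|z^l\|^{-\delta}$. Among the other stations, only $l+1$ can turn off a clock which moves $z^l$. Now take $K$ large, and then $A_0\ge K$ and $\varepsilon_0$ small. Since $K-2\le\|z^l\|\le C\varepsilon_0/r$, the remainder in \eqref{eq:taylor} is absorbed, and we have
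\[
\G F_l\ge c\|z^l\|^{-1-\delta}+c\|z^l\|^{-\delta}\sum_{i=j}^lI_i-C\|z^l\|^{-\delta}I_{l+1}.
\]
If $I_{l+1}=1$, then $\|z^{l+1}\|\le3\|z^l\|$. Hence, the negative term for $F_l$ is dominated by a constant multiple of a positive term for $F_{l+1}$. Also $I_d=0$. Thus, for a large constant $M$, the function $F=\sum_lM^lF_l$ satisfies
\[
\G F\ge c\|z^{j+1}\|^{-1-\delta}\ge c\,1(V_j=V_{j+1}=0).
\]
As $0\le F\le Cn^{1-\delta}$ up to time $\sigma$, Dynkin's formula proves \eqref{eq:edge}.

Before $\sigma$, the drift of $W-S$ is, up to $O(r)$,
\[
\sum_j\big(y_j\e_j-\mu_{j-1}I_{j-1}^b\e_{j-1}\big)=\sum_jR_jy_j-\sum_j\mu_{j-1}\big(I_{j-1}^b-k_jy_j/\mu_j\big)\e_{j-1}.
\]
By \eqref{eq:poisson}, the process
\[
W-S-\sum_jR_jY_j+\sum_j\mu_{j-1}h_j(H_j)\e_{j-1}
\]
therefore has drift $O(r+\sum_j1(V_j=V_{j+1}=0))$. Its jumps are bounded and occur at rate $O(r+\sum_j1(V_j=0))$. By \eqref{eq:layer}, its martingale part has second moment $O(n)$ at time $\sigma\wedge n^2$. Its increment differs from $D$ by a bounded amount. So \eqref{eq:edge} and Doob's inequality bound the mean supremum of $|D|$ by $C(\sqrt n+n^{1-\delta}+rn^2)$.
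\end{proof}

We now attach a stopping time $\tau$ to each initial state. If $|V(0)|<A_0$, let $\tau$ be the first jump time of $X$. Otherwise, put $n=|V(0)|\wedge N$ and $\eta=1/(8C_S)$, and let
\[
\tau=\sigma\wedge n^2\wedge\inf\{t;|S(t)|\ge\eta n\}.
\]
In this case, $\E_x\tau\asymp n^2$ by \eqref{eq:exit} and Doob's inequality.

\begin{lemma}
\label{lem:step}
Let $\Psi$ be a subharmonic function of degree $\beta>0$. Put $\Psi_0=\Psi(V(0))$ and $\Psi_1=\Psi(V(\tau))$. There is $\gamma>0$ such that, if $n=|V(0)|\in[A_0,N]$ and $\Delta_n$ is small enough, then
\begin{equation}
\label{eq:step}
\E_x[\Psi_1-\Psi_0]\ge-Cn^\beta\Delta_n^\gamma,\qquad \E_x[(\Psi_1-\Psi_0)^2]\ge cn^{2\beta}.
\end{equation}
If $\Psi$ is harmonic, then also $\E_x[\Psi_1-\Psi_0]\le Cn^\beta\Delta_n^\gamma$.
\end{lemma}

\begin{proof}
A compensated unit Poisson process can be coupled with a standard Brownian motion so that the supremum over $t$ of their distance divided by $\log(2\vee t)$ has a finite mean. This is a form of the Koml\'os--Major--Tusn\'ady theorem \cite[Lemma 3.1]{Kurt}. Hence, on an extended probability space, $\E_x\sup_{t\le n^2}|S(t)-B(t)|\le C\log n$. Put $h=\Delta_n^{1/2}$, and let $\Omega_0$ be the event that
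\[
\sup_{t\le\sigma\wedge n^2}|D(t)|+\sup_{t\le n^2}|S(t)-B(t)|\le hn .
\]
By Lemma~\ref{lem:skor}, $\P_x(\Omega_0^c)\le Ch$.

Choose $m$ with $V_m(0)=n$, and define
\[
Z=\Sk_m(V(0)+B),\qquad \tau_\pm=n^2\wedge\inf\{t;|B(t)|\ge(\eta\pm h)n\}.
\]
Up to $\tau_+$, the process $Z$ stays within $n/4$ of $V(0)$, so it is the reflecting Brownian motion. By \eqref{eq:skor}, $V=\Sk_m(V(0)+S+D)$ up to $\sigma$. On $\Omega_0$, this process stays within $n/4$ of $V(0)$ up to $\tau$. Thus, on $\Omega_0$, we have $\tau<\sigma$, $\tau_-\le\tau\le\tau_+$ and
\[
|V(\tau)-Z(\tau_-)|\le C_Shn+C_S\sup_{\tau_-\le t\le\tau_+}|B(t)-B(\tau_-)| .
\]
If $\tau_-<n^2$, one coordinate of $B(\tau_-)$ is within $2hn$ of a level that defines $\tau_+$. So $\P_x(\tau_+-\tau_->hn^2)\le Ch^{1/2}$. The last supremum is at most $n$, and hence its mean is at most $Ch^{1/2}n$. It follows that $\E_x|V(\tau)-Z(\tau_-)|\le Ch^{1/2}n$. Both points have norms in $[n/4,2n]$, so homogeneity and H\"older continuity give
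\begin{equation}
\label{eq:close}
\E_x|\Psi_1-\Psi(Z(\tau_-))|\le Cn^\beta\Delta_n^\gamma
\end{equation}
for some $\gamma>0$. Since $\tau_-$ is a stopping time of $B$, optional stopping proves the bounds on the mean.

With probability at least $c$, the motion $B$ stays within $c_1n$ of the path $2\eta V(0)t/n^2$ for $t\le n^2$, where $c_1>0$ is fixed and small. On this event, $Z(\tau_-)$ is within $C(c_1+h)n$ of $(1+\eta)V(0)$, and so $\Psi(Z(\tau_-))-\Psi_0\ge cn^\beta$. Together with \eqref{eq:close}, this gives $\E_x|\Psi_1-\Psi_0|\ge cn^\beta$, which proves the second inequality in \eqref{eq:step}.
\end{proof}

\subsection{Stationary equations across scales}

Let $\widehat\pi$ be an invariant measure of the finite transition matrix $\P_x(X(\tau)=x')$, normalized by $\sum_x\widehat\pi(x)\E_x\tau=1$. Then
\begin{equation}
\label{eq:inversion}
\E[f(X)]=\sum_x\widehat\pi(x)\,\E_x\int_0^\tau f(X(t))\,dt .
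\end{equation}
Indeed, the right-hand side defines a probability distribution, which satisfies the BAR by Dynkin's formula.

\begin{lemma}
\label{lem:scale}
Suppose that there is a subharmonic function $\Psi$ of degree $\beta>0$, and put $M_n=n^{\beta-2}\pi_n$. There are $A,\varepsilon>0$ such that $M_{n_1}\le CM_{n_2}$ for $A\le n_1\le n_2\le\varepsilon/r$. If $\Psi$ is harmonic, then $M_{n_1}\asymp M_{n_2}$ in this range.
\end{lemma}

\begin{proof}
We take $A$ large and $\varepsilon$ small, so that the preceding lemmas apply at all the scales below. The constants $c,C$ do not change when $A$ is further increased or $\varepsilon$ is further decreased. If $|V(0)|\in[A_0,N]$, then $|V|$ stays within a factor $2$ of $|V(0)|$ before $\tau$, and $\E_x\tau\asymp|V(0)|^2$. So, for each fixed $K\ge4$, \eqref{eq:inversion} and \eqref{eq:harnack} give
\begin{equation}
\label{eq:hat}
\widehat\pi(n/K\le|V|\le Kn)\asymp\pi_n/n^2 .
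\end{equation}

Set $\Psi(0)=0$. Choose $K_1$ such that $\Psi_0$ and $\Psi_1$ lie in $[n^\beta/K_1,K_1n^\beta]$ whenever $n/4\le|V(0)|\le4n$. Let $g_n$ be the convex function which vanishes near $0$, and whose second derivative is $n^{-\beta}$ on this interval and zero elsewhere. Define
\[
J_n=\sum_x\widehat\pi(x)\,\E_x\big[g_n(\Psi_1)-g_n(\Psi_0)-g_n'(\Psi_0)(\Psi_1-\Psi_0)\big].
\]
The bracket is nonnegative and at most $Cn^\beta$, and it vanishes unless $|V(0)|\asymp n$. For $n/4\le|V(0)|\le4n$, it equals $n^{-\beta}(\Psi_1-\Psi_0)^2/2$. Hence, $J_n\asymp M_n$ by \eqref{eq:step} and \eqref{eq:hat}.

Take $f=g_{n_1}-g_{n_2}$. Then $0\le f'\le K_1$, and $f'(\Psi_0)=0$ unless $cn_1\le|V(0)|\le Cn_2$. The invariance of $\widehat\pi$, applied to $f(\Psi(V))$, yields
\[
J_{n_1}-J_{n_2}=-\sum_x\widehat\pi(x)f'(\Psi_0)\,\E_x[\Psi_1-\Psi_0].
\]
By \eqref{eq:step} and \eqref{eq:hat}, the right-hand side is at most $C\sum_n\Delta_n^\gamma M_n$, where $n$ runs over $n_1,2n_1,4n_1,\ldots$ up to $n_2$. Since $\sum_n\Delta_n^\gamma\le C(A^{-\delta\gamma}+\varepsilon^\gamma)$, we can choose $A$ and $\varepsilon$ so that
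\[
M_{n_1}\le CM_{n_2}+\frac12\sup_{n_1\le n\le n_2}M_n .
\]
Taking the supremum over $n_1\in[A,n_2]$, which is finite, proves the first claim. If $\Psi$ is harmonic, the same bound holds for $J_{n_2}-J_{n_1}$. We then take the supremum over $n_2\in[n_1,\varepsilon/r]$ to get the reverse inequality.
\end{proof}

From now on, $\sum_n$ is the sum over $n=A,2A,4A,\ldots$ not exceeding $\varepsilon/r$.

\begin{lemma}
\label{lem:loss}
For large $A$ and $0<\varepsilon\le\varepsilon_0$,
\[
c\sum_n\frac{\pi_n}n\le\Lambda\le C\,\E\Big[\frac1{1+|V|}\Big]+Cr .
\]
\end{lemma}

\begin{proof}
A loss requires a full station. If $|V(0)|\ge A_0$ and $n=|V(0)|\wedge N$, then by \eqref{eq:layer} the mean time before $\tau$ with a full station is at most $Cn\le C\E_x\tau/n$. This is at most $C\E_x\int_0^\tau((1+|V|)^{-1}+r)\,dt$. The last bound is trivially valid for $|V(0)|<A_0$ as well. So \eqref{eq:inversion} gives the upper bound.

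For the lower bound, fix $j$ with $\lambda_j>0$ and a small $h>0$. Let $z_j=-(1-h)$ and $z_i=1$ for $i\ne j$. In the BAR, we use
\[
f=\phi^3,\qquad \phi=(1-\|u\|^2)^+,\qquad u=W/n-z .
\]
On the states where $W$ is within unit distance of the support of $f$, we have $n/2\le|V|\le2n$, no station is empty, and only station $j$ can be full. Also $\phi\le2h+4/n$, and
\[
n^2\Lc f=12\phi\br{u,\Gamma u}-3\phi^2\,{\rm tr}\,\Gamma,\qquad |\nabla f|\le C\phi^2/n .
\]
Since $rn\le1$, for small $h$ and large $n$, \eqref{eq:taylor} gives
\[
\G f\ge c\,\frac{\phi}{n^2}-C\Big(\frac1{n^3}+\frac{1(V_j=0)}n\Big)1(n/2\le|V|\le2n).
\]
We have $\phi\ge c$ on a cube to which Lemma~\ref{lem:harnack} applies, so $\E[\phi]\ge c\pi_n$. Hence, the BAR and \eqref{eq:harnack} imply
\[
\P(V_j=0,\ n/2\le|V|\le2n)\ge c\pi_n/n .
\]
If $V_j=0$ and entrance $j$ is open, one arrival closes it without changing $V$. By the balance equations, the same lower bound therefore holds with $I_j^c=1$ in place of $V_j=0$. It remains to sum over $n$, noting that the sets $\{n/2\le|V|\le2n\}$ have bounded overlap.
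\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thr:loss}]
Take $A,\varepsilon$ from Lemmas~\ref{lem:scale} and \ref{lem:loss}, using the function $\Phi$ if $\kappa\ge1$ and the function in Lemma~\ref{lem:alpha}(c) if $\kappa<1$. By \eqref{eq:harnack} and (H3), $\P(|V|\ge n)\asymp\pi_n$ for $\varepsilon/(2r)\le n\le\varepsilon/r$. Combining this with Lemmas~\ref{lem:core} and \ref{lem:loss}, we have
\begin{equation}
\label{eq:sums}
\sum_n\pi_n\asymp1,\qquad \Lambda\asymp\sum_n\frac{\pi_n}n\ge cr,\qquad \Lx\asymp\pi_A .
\end{equation}

If $\kappa<1$, Lemma~\ref{lem:scale} gives $\pi_n\le C(rn)^{2-\beta}$ for some $\beta<1$. Hence, $\Lambda\le Cr$ and $\Lx\le Cr^{2-\beta}=o(r)$.

If $\kappa\ge1$, then $\alpha\ge1$, and Lemma~\ref{lem:scale} gives $\pi_n\asymp n^{2-\alpha}\pi_A$. This proves \eqref{eq:profile}. By \eqref{eq:sums},
\[
\Lx\asymp\frac1{\sum_nn^{2-\alpha}},\qquad \Lambda\asymp\frac{\sum_nn^{1-\alpha}}{\sum_nn^{2-\alpha}} .
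\]
The sum $\sum_nn^u$ is of order $r^{-u}$ for $u>0$, of order $\log(1/r)$ for $u=0$, and of order $1$ for $u<0$. All the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:meter}]
We have $\bar\lambda-\Theta(\theta)=\theta\bar\lambda+\Lambda$. After enlarging $C_0$, (H1) and (H2) hold with $r'=\theta\vee r$ in place of $r$. So the lemmas apply whenever $r'$ is small, with constants independent of $\theta$ and $r$.

For the lower bounds, it suffices to consider $\theta\le c_*r\log(1/r)$. Then $r'|\ell|\le C_0c_*\log(1/r)$ for small $r$. By Lemmas~\ref{lem:core} and \ref{lem:scale} and \eqref{eq:harnack},
\[
1\le C\pi_A\Big(\sum_nn^{2-\alpha}+(r')^{\alpha-2}r^{-Cc_*}\Big),
\]
where the sum ends at $\varepsilon/r'$. Also $\Lambda\ge c\pi_A$ by Lemma~\ref{lem:loss}. If $\alpha>2$, the bracket is bounded for small $c_*$, so $\Lambda\ge c$. This proves the last claim, after decreasing $c_*$ if necessary. If $1<\alpha\le2$, we get $\Lambda\ge c\,r^{2-\alpha+Cc_*}/\log(1/r)$. This exceeds $r\log(1/r)$ for small $c_*$ and small $r$.

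For the upper bound, let $\theta=C_*r\log(1/r)$, and let $G$ be the set of states with $V_j\ge K/\theta$ for all $j$. Until some station becomes full, $L_j$ is dominated by an $M/M/1$ queue with arrival rate $\mu_j-\theta\lambda_j$ and service rate $\mu_j$. Starting from $i$, this queue reaches $\ell_j$ before $0$ with probability at most $e^{-c\theta(\ell_j-i)}$, since $\lambda_j>0$. It starts at most $CT$ busy periods in $[0,T]$ on average. Hence, from $G$, some station becomes full by time $T$ with probability at most
\begin{equation}
\label{eq:fill}
d\,e^{-cK}+CT\,r^{cC_*}.
\end{equation}
Fix $K$ so that the first term is at most $1/4$.

We next bound the time to reach $G$, using the lemmas with $N=\varepsilon_0/\theta$. By the proof of Lemma~\ref{lem:core}, $|V|$ is at least $A$ within unit time with probability at least $c$. By \eqref{eq:reach}, it passes from $n\in[A,N]$ to at least $2n$ within time $Cn^2$ with probability at least $c$. If $|V|\ge N$, then $G$ contains a cube as in Lemma~\ref{lem:harnack}, with $n=N$, at distance at most $C/\theta$ from $V$, because $\theta\ell_j\to\infty$. One more use of \eqref{eq:reach} then leads into $G$. There are $O(\log(1/\theta))$ stages. So $G$ is reached from any state within time $C\theta^{-2}$ with probability at least $\theta^{C_1}$, where $C_1$ does not depend on $C_*$. The mean hitting time of $G$ is thus at most $C\theta^{-C_1-2}$.

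Take $T=\theta^{-C_1-4}\le r^{-C_1-4}$, and choose $C_*$ so large that \eqref{eq:fill} is at most $1/2$. The path alternates between passages from $G$ to a state with a full station, and passages back to $G$. The former have mean lengths at least $T/2$, and losses occur only in the latter. Hence, $\Lambda\le C\theta^2$, and $\bar\lambda-\Theta(\theta)\le C\theta$.
\end{proof}

\section{Applications to ring models}
\label{sec:appl}

We now evaluate $\alpha$ for two models, assuming the conditions of Theorem~\ref{thr:loss}. Note first that $\kappa=\prod_jp_j<1$ if all stations use rejection, so that $\Lambda\asymp r$ for every such ring.

We call a ring \emph{symmetric} if $\mu_j=1$, $p_j=p\in(0,1)$, $\lambda_j=1-p$, and all stations use the same rule. Then $s_j=p$, all $q_j$ equal the common blocking coefficient $k$, and $\kappa=k^d$. For FIFO, ring first and entrance first, respectively, \eqref{eq:k} gives
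\begin{equation}
\label{eq:ksym}
\frac{k-1}{1-p}=2p-1,\qquad \frac{3p-2}{2-p},\qquad \frac{3p-1}{1+p}.
\end{equation}
Thus, for any $d\ge2$, the order $r$ fails exactly for $p\ge1/2$, $p\ge2/3$ and $p\ge1/3$, respectively.

\subsection{Ring with two stations}

For $d=2$, define $\varphi_0\in(0,\pi/2)$ and $\varphi_1,\varphi_2\in(-\pi/2,\pi/2)$ by
\[
\cos\varphi_0=\frac{p_1\mu_1+p_2\mu_2}{2\sqrt{\mu_1\mu_2}},\qquad
\tan\varphi_j=\frac{k_j\sqrt{\mu_{j-1}/\mu_j}-\cos\varphi_0}{\sin\varphi_0}.
\]

\begin{corollary}
If $d=2$ and $\kappa\ge1$, then $\alpha=(\varphi_1+\varphi_2)/\varphi_0$. For the symmetric FIFO ring with two stations, $\Lambda\asymp r$ if $p<1/2$, $\Lambda\asymp r\log(1/r)$ if $p=1/2$, and
\[
\Lambda\asymp r^{2-\alpha},\qquad \alpha=\frac2{\arccos p}\arctan\Big(2p\sqrt{\frac{1-p}{1+p}}\Big),\qquad \frac12<p<1 .
\]
As $p$ ranges over $(1/2,1)$, the power $2-\alpha$ takes every value in $(0,1)$.
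\end{corollary}

\begin{proof}
We have $\Gamma_{jj}=2\mu_j$ and $\Gamma_{12}=-p_1\mu_1-p_2\mu_2$. Introduce coordinates $(u,v)$ by
\[
z_1=\sqrt{2\mu_1}\,(u\sin\varphi_0-v\cos\varphi_0),\qquad z_2=\sqrt{2\mu_2}\,v .
\]
They turn $B$ into a standard Brownian motion, and the quadrant into a wedge with angle $\varphi_0$. The image of $R_j$ makes the angle $\varphi_j$ with the inward normal, measured toward the vertex. If $\kappa\ge1$, then
\[
\tan\varphi_1+\tan\varphi_2\ge2(\sqrt\kappa-\cos\varphi_0)/\sin\varphi_0>0,
\]
so $\beta=(\varphi_1+\varphi_2)/\varphi_0$ is positive. In polar coordinates $(\rho,\varphi)$, take the function $\rho^\beta\cos(\beta\varphi-\varphi_2)$ of \cite{VW}. It is positive, its Laplacian vanishes, and so do its derivatives along the reflection vectors on the two faces. Lemma~\ref{lem:alpha}(b) gives $\alpha=\beta$.

In the symmetric FIFO case, $\cos\varphi_0=p$ and $k-p=2p(1-p)$, which gives the formula. Since $k<1/p$, we have $\varphi_j<\varphi_0$ and $\alpha<2$. Finally, $\alpha$ is continuous in $p$, equals $1$ at $p=1/2$, and tends to $2$ as $p\uparrow1$.
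\end{proof}

\subsection{Gridlock of a symmetric ring}

We return to the motivating example.

\begin{corollary}
\label{cor:sym}
For a symmetric ring with $k>1$,
\begin{equation}
\label{eq:grid}
\alpha\ge1+\frac{(k-1)(d-1+p)}{e\,[(1-p)k^2+(k-1)^2/2]} .
\end{equation}
Hence, gridlock occurs for all large $d$ whenever $k>1$. For each $d\ge3$ and each holding rule, it occurs for all $p$ sufficiently close to $1$.
\end{corollary}

\begin{remark}
For example, five FIFO stations with $p=0.9$ have $k=1.08$ and $\alpha>2.2$. Their loss rate is bounded away from zero as the buffers grow, while it is of order $r$ for the same ring under rejection. For $p$ close to $1$, giving priority to the circulating customers does not prevent gridlock.
\end{remark}

\begin{proof}
Put $\lambda=1-p$, $h=k-1$, $\bar z=\sum_jz_j/d$ and $u_j=z_j/\bar z$, so that the $u_j$ have average $1$. Define a function of degree $1$ by
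\[
U(z)=\sum_jz_j+h\bar z\sum_j(1-e^{-u_j}).
\]
Then $\partial_jU=1+h(e^{-u_j}+g)$, where $g=d^{-1}\sum_i(1-(1+u_i)e^{-u_i})\ge0$. On $\{z_j=0\}$, we have $\partial_jU=k+hg\le k\,\partial_{j-1}U$, that is, $\br{R_j,\nabla U}\le0$.

For the symmetric ring,
\begin{equation}
\label{eq:form}
\frac12\br{v,\Gamma v}=\lambda\sum_jv_j^2+\frac p2\sum_j(v_j-v_{j+1})^2 .
\end{equation}
The numbers $\partial_jU$ lie in an interval of length $h$, and their average is in $[1,k]$. So \eqref{eq:form} gives
\[
\frac12\br{\nabla U,\Gamma\nabla U}\le d\Big(\lambda k^2+\frac{\lambda h^2}4+\frac{ph^2}2\Big)\le d\Big(\lambda k^2+\frac{h^2}2\Big).
\]
The Hessian of $U$ is $-(h/\bar z)\sum_je^{-u_j}v^j(v^j)^{\sf T}$, where $v^j=\e_j-u_j\mathbf 1/d$. By \eqref{eq:form},
\[
\frac12\br{v^j,\Gamma v^j}=1-\frac\lambda d+\frac\lambda d(u_j-1)^2\ge1-\frac\lambda d .
\]
Since $U\ge d\bar z$, and $\sum_je^{-u_j}\ge d/e$ by Jensen's inequality, we obtain $U\Lc U\le-hd(d-\lambda)/e$. By \eqref{eq:power}, $U^\beta$ is superharmonic when $\beta$ is the right-hand side of \eqref{eq:grid}. Thus, Lemma~\ref{lem:alpha}(b) proves \eqref{eq:grid}.

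This bound tends to infinity with $d$. By \eqref{eq:ksym}, it tends to $1+d/e$ as $p\uparrow1$ under each holding rule, and this limit exceeds $2$ for $d\ge3$.
\end{proof}

\end{document}
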